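\documentclass[12pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}

\title{Non-adaptive group testing with up to $d$ consecutive positives: the optimal number of tests within an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group testing with consecutive positives, $n$ items are linearly ordered, the positive ones form an interval, and a test reports whether a chosen subset meets that interval. For intervals of length at most $d$, the best known non-adaptive designs use about $d+\log_2(n/d)$ tests, while the known lower bound is about $\max\{d,\log_2(nd)\}$. These can differ by a factor of two.

We determine the optimal number of noiseless non-adaptive tests within an absolute additive constant for all $n\ge 2$ and $1\le d\le n$. It lies between $\tau-6$ and $\tau+30$, where $\tau$ is the least value of $d+2w+s$ over integers $w,s\ge0$ with $2^s\binom{d+2w}{w}\ge n$. The design is computed deterministically in time polynomial in $n$. With $O(\log(d+1))$ more tests, we obtain a strongly explicit design that is decoded in $O(d+\log n)$ word operations. When the number of positives is exactly $d$ and $n\ge3d$, we again give a strongly explicit design with this decoding time that is within $O(\log(d+1))$ tests of the optimum.
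\end{abstract}

\section{Introduction}

\subsection{Group testing}

Group testing, introduced by Dorfman~\cite{dorfman}, locates the positive items of a population by testing pools. A pool is positive exactly when it contains a positive item. A design is \emph{adaptive} if a pool may depend on earlier outcomes, and \emph{non-adaptive} if all pools are chosen beforehand. A non-adaptive design with $t$ tests and $n$ items is described by a binary $t\times n$ \emph{measurement matrix}, whose rows are the pools. See~\cite{duhwang} for background.

Besides the number of tests, one cares about the cost of producing the matrix and the cost of \emph{decoding}, that is, of finding the positives from the outcomes. A matrix is \emph{explicit} if a column can be computed in time polynomial in $t$ and $n$, and \emph{strongly explicit} if time polynomial in $t$ and $\log n$ suffices. All designs constructed here are deterministic and non-adaptive, and all tests are noiseless. Logarithms are to base $2$.

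\subsection{Group testing with consecutive positives}

Motivated by the screening of ordered clone libraries~\cite{balding}, Colbourn~\cite{colbourn} studied the case in which the items are linearly ordered and at most $d$ consecutive items are positive. Juan and Chang~\cite{juan} showed that the adaptive optimum is within one of $\ceil{\log(nd)}$.

The non-adaptive problem has been less well understood. Colbourn proved the lower bound $\max\{\log(nd),d\}-1$ and, for $d\ge2$, gave a design with $\ceil{\log\ceil{n/(d-1)}}+2d+1$ tests. M\"uller and Jimbo~\cite{muller} constructed maximal matrices for $d=2$, and He et al.~\cite{he} gave balanced constant-weight designs for consecutive pairs. Bui, Cheraghchi, Nguyen and Nguyen~\cite{bui} gave a strongly explicit design with $2\ceil{\log(n/d)}+2d$ tests and decoding time $O(d+\log(n/d))$. The best dependence on $d$ known to us is that of Lin, Ward and Skiena~\cite{lin}, who use approximately $\log(1.27n/d)+\frac12\log\log(1.5n/d)+d$ tests. Several blocks of positives are treated in~\cite{blocks}.

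For exactly $d$ consecutive positives, $\ceil{\log(n/d)}+d+3$ tests suffice by~\cite{bui}. Li et al.~\cite{li} studied this case for semiquantitative tests and, for certain thresholds, came within a factor of two of their lower bound. For ordinary tests that bound is $\max\{\log(n-d+1),\ceil{d/2}\}$. The $t$-bit Gray codes of Goddyn and Gvozdjak~\cite{goddyn}, whose bit runs have length at least $t-3\log t$, can serve as outcome sequences when $d\le t-3\log t$. They therefore handle exact lengths up to almost $\log n$.

\subsection{Contributions}

Let $t^*(n,d)$ be the least number of non-adaptive tests that identify up to $d$ consecutive positives among $n$ items. Call a pair of integers $w,s\ge0$ \emph{admissible} if $2^s\binom{d+2w}{w}\ge n$, and put
\begin{equation}
\tau(n,d)=\min\{d+2w+s:\ (w,s)\text{ is admissible}\}.
\label{eq:tau}
\end{equation}
Our main result, given by Theorems~\ref{thm:lower} and~\ref{thm:upper}, is that for all $n\ge2$ and $1\le d\le n$,
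\begin{equation}
\tau(n,d)-6\ \le\ t^*(n,d)\ \le\ \tau(n,d)+30.
\label{eq:main}
\end{equation}

Write $L=\log n$ and let $h_2$ be the binary entropy function. As $n\to\infty$, \eqref{eq:main} gives
\begin{equation}
t^*(n,d)=
\begin{cases}
L+\log d+O(1), & d\le\sqrt L,\\
L+\frac12\log L+\frac{d^2}{2L\ln2}+O(1), & \sqrt L\le d\le L^{3/4},\\
(\theta+o(1))L, & d/L\to c\in(0,\infty),
\end{cases}
\label{eq:regimes}
\end{equation}
where $\theta>c$ solves $\theta\,h_2\big(\frac{1-c/\theta}{2}\big)=1$. Thus the counting bound $\log(nd)$ stops being accurate to a constant once $d$ outgrows $\sqrt{\log n}$. For $d\sim\log n$ the optimum is about $1.52\log n$, whereas the earlier lower and upper bounds are asymptotic to $\log n$ and $2\log n$.

The matrix behind~\eqref{eq:main} is explicit, but we do not know how to make it strongly explicit. Theorem~\ref{thm:explicit} gives a strongly explicit matrix with $t^*(n,d)+O(\log(d+1))$ tests and the same order of decoding time as in~\cite{bui}. Theorem~\ref{thm:exact} does the same for exactly $d$ positives when $n\ge3d$. Both designs use $1+o(1)$ times the optimal number of tests as $n\to\infty$, uniformly in $d$. We have not optimized the constants, and the earlier designs remain preferable for small parameters. Table~\ref{tbl} compares the results.

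\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Scheme & Positives & Number of tests $t$ & $t/\log n$ for $d\sim\log n$\\ \hline
Bui et al.~\cite{bui} & $\le d$ & $2\ceil{\log(n/d)}+2d$ & $4$\\
Colbourn~\cite{colbourn} & $\le d$ & $\log(n/d)+2d+O(1)$ & $3$\\
Lin et al.~\cite{lin} & $\le d$ & about $\log(n/d)+\frac12\log\log(n/d)+d$ & $2$\\
\textbf{Theorem~\ref{thm:lower}} (every design) & $\le d$ & at least $\tau-6$ & $\ge 1.51\ldots$\\
\textbf{Theorem~\ref{thm:upper}} (explicit) & $\le d$ & $\tau+30$ & $1.51\ldots$\\
\textbf{Theorem~\ref{thm:explicit}} (strongly explicit) & $\le d$ & $\tau+O(\log(d+1))$ & $1.51\ldots$\\ \hline
Bui et al.~\cite{bui} & $=d$ & $\ceil{\log(n/d)}+d+3$ & $2$\\
\textbf{Theorem~\ref{thm:exact}} (strongly explicit, $n\ge3d$) & $=d$ & optimum $+\,O(\log(d+1))$ & $1$\\ \hline
\end{tabular}
\caption{Numbers of non-adaptive tests. The last column is the limit as $n\to\infty$.}
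\label{tbl}
\end{table}

\subsection{General idea of the improved designs}

The designs in~\cite{colbourn,bui} spend one group of tests on finding the positives roughly and another group on finding their endpoints. We let the same tests do both. Extending an interval one item at a time produces a chain of $d$ outcome sets, and different starting items produce disjoint chains. Counting the members of these chains that lie outside the middle levels of the Boolean lattice, as is usual in Sperner theory, gives the lower bound. It also suggests what a good design looks like: there are about $d+2w$ tests, the columns have weight about $w$, and each further positive turns on about one new test.

To build such a design, we place the tests on a circle. A column consists of an arc rich in ones and an arc rich in zeros. To obtain the next column, we turn on a letter at the front of the first arc and turn off a letter at its back. The letters are chosen so that both moves can be undone. A union of consecutive columns then shows its two arcs, and undoing the moves leads back to the first column. The moves split the available columns into many cycles. We join these cycles by altering one fixed position, so rarely that a constant number of extra tests can report the alterations.

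Several ingredients come from elsewhere. The choice of the letter to flip is the parenthesis rule of Greene and Kleitman~\cite{greene}. The resulting motion is a form of the box-ball system of Takahashi and Satsuma~\cite{takahashi}, and the ends of the two arcs are discrete analogues of the extrema studied by Neveu and Pitman~\cite{neveu}. Cycle joining is classical for shift registers~\cite{fredricksen}. The closest construction is that of Merino, M\"utze and Namrata~\cite{merino}, who join cycles defined by parenthesis matching into a Hamilton cycle of a Kneser graph, also working towards the words whose ones are consecutive. Here the joining must in addition keep all unions of up to $d$ consecutive words distinct. The strongly explicit designs use sums of positions as checksums, following Varshamov and Tenengolts~\cite{vt}.

\section{Preliminaries}

\subsection{Super items}

A \emph{super item} is a group of consecutive items. It is positive if one of its members is. We use the first phase of Colbourn's design.

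\begin{lemma}[\cite{colbourn}; see also~\cite{bui}]
\label{lem:gray}
Suppose that among at most $2^s$ super items, one is positive or two consecutive ones are. A strongly explicit design with $s+3$ tests identifies them in time $O(s+1)$.
\end{lemma}

Indeed, give the super items successive words of the reflected Gray code, and add a test for each residue of the index modulo $3$. The union of two adjacent Gray words is one of them. This reveals one positive super item, and the residues reveal the other.

\subsection{Notations}

We write $[m]=\{1,\dots,m\}$ and identify a binary word with the set of positions of its ones. The size of this set is the \emph{weight} of the word. The \emph{excess} $e(A)$ of a word $A$ is its number of ones minus its number of zeros. A \emph{factor} is a contiguous subword. Prefixes, suffixes and factors may be empty unless stated otherwise. To \emph{raise} a letter is to change it from $0$ to $1$. In time bounds, an arithmetic operation on $O(\log n)$-bit integers has unit cost.

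For $1\le k<m$, the \emph{revolving door order}~\cite{kreher} lists the $k$-subsets of $[m]$ cyclically so that neighbors differ by exchanging one element. The index of $\{p_1<\dots<p_k\}$, counted from zero, is $\sum_{i=1}^k(-1)^{k-i}\big(\binom{p_i}{i}-1\big)$. It can be computed in $O(m)$ arithmetic operations by scanning the word and updating one binomial coefficient at each position. The subset with a given index can be computed in time polynomial in $m$.

\subsection{Problem definition}

Throughout, $n\ge2$ and $1\le d\le n$. A measurement matrix has columns $C_1,\dots,C_n\subseteq[t]$. If the positives are $a,\dots,b$, the outcome is
\[
U(a,b)=C_a\cup\dots\cup C_b .
\]
The matrix \emph{identifies up to $d$ consecutive positives} if the sets $U(a,b)$ with $0\le b-a<d$ are distinct and nonempty. Thus we allow the possibility that no item is positive; excluding it saves at most one test. The matrix \emph{identifies exactly $d$ consecutive positives} if the sets $U(a,a+d-1)$ are distinct.

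\subsection{Evaluating $\tau$}
\label{sub:tau}

Put $f(w)=d+2w-\log\binom{d+2w}{w}$. For a given $w$, the least cost in~\eqref{eq:tau} is $\max\{d+2w,\ceil{\log n+f(w)}\}$. With $m=d+2w$,
\[
\binom{m+2}{w+1}\Big/\binom mw=\frac{4(m+2)(m+1)}{(m+2)^2-d^2},
\]
so $f(w+1)\le f(w)$ exactly when $m+2\le d^2$. Hence $f$ is nonincreasing until $d+2w=d^2$ and increasing afterwards. By Stirling's formula its minimum is $\log d+O(1)$.

Let $m_0$ be the least value of $d+2w$ with $\binom{d+2w}{w}\ge n$. It follows that
\begin{equation}
\tau\in\{m_0-1,m_0\}\ \text{ if } m_0\le d^2,\qquad \tau=\log(nd)+O(1)\ \text{ if } m_0>d^2 .
\label{eq:eval}
\end{equation}
Stirling's formula also gives $\log\binom mw=m\,h_2(w/m)+O(\log 2m)$ and, for $d\le m/2$,
\[
\log\binom mw=m-\tfrac12\log m-\frac{d^2}{2m\ln2}+O\Big(1+\frac{d^4}{m^3}\Big).
\]
Solving for $m_0$ and using~\eqref{eq:main} and~\eqref{eq:eval} yields~\eqref{eq:regimes}. In its second line, the case $m_0>d^2$ occurs only when $d=\Theta(\sqrt L)$, where the first two expressions agree up to $O(1)$.

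By \emph{the optimal pair} we mean the minimizer in~\eqref{eq:tau} with the least $w$. It satisfies
\begin{equation}
d+2w\le d^2,\qquad d+2w+s\le d+\ceil{\log n},\qquad \binom{d+2w-2}{w-1}<n\ \text{ if } w\ge1 .
\label{eq:optimal}
\end{equation}

\section{The lower bound revisited}

Colbourn's bound treats the number of intervals and the length of one chain of outcomes separately. We count all chains together.

\begin{theorem}
\label{thm:lower}
Every $t\times n$ matrix that identifies up to $d$ consecutive positives has $t\ge\tau(n,d)-6$.
\end{theorem}

\begin{lemma}
\label{lem:tails}
Let $w\ge0$, $m=d+2w$ and $k=\ceil{(w+1)/d}$. At most $7k\binom m{w+1}$ subsets of $[m]$ have size at most $w+k$ or at least $w+d+1$.
\end{lemma}

\begin{proof}
For $1\le i\le w$ we have $\binom m{i-1}/\binom mi\le w/(w+d+1)$. Hence
\[
\sum_{i\le w}\binom mi\le\Big(1+\frac w{d+1}\Big)\binom mw\le2k\binom m{w+1}.
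\]
By complementation, the same bound holds for the sizes from $w+d+1$ on. For $1\le j\le k$,
\[
\binom m{w+j}\le\Big(1+\frac d{w+1}\Big)^{k-1}\binom m{w+1}\le3\binom m{w+1},
\]
because $k-1<(w+1)/d$. Adding the three contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $a\le n-d+1$ there is a chain
\[
U(a,a)\subsetneq U(a,a+1)\subsetneq\dots\subsetneq U(a,a+d-1)
\]
of $d$ nonempty sets, and no set lies on two of these chains. In particular $t\ge d$.

Suppose first that $t\le d+2d^2-2$. Take $w=\ceil{(t-d)/2}$ in Lemma~\ref{lem:tails}, so that $m\in\{t,t+1\}$ and $k\le d$. At most $d-k$ members of a chain have size in $[w+k+1,w+d]$, so at least $k$ members are counted by the lemma. Therefore $n-d+1\le7\binom m{w+1}$. Since $d-1\le\binom m{w+1}$, we get $n\le8\binom{m+2}{w+1}$. Thus $(w+1,3)$ is admissible and $\tau\le m+5\le t+6$.

Otherwise take $w=d^2-1$, so that $m<t$ and $k=d$. The lemma now counts all subsets, which gives $2^m\le7d\binom m{w+1}$. There are at least $nd/2$ intervals to distinguish, so
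\[
n\le2^{t+1}/d\le2^{t-m+4}\binom{m+2}{w+1}.
\]
Thus $(w+1,t-m+4)$ is admissible, and again $\tau\le t+6$.
\end{proof}

\section{Ordering words with two arcs}
\label{sec:walk}

\subsection{Overview}

This section produces the sequence of words that will serve as columns. Fix $w\ge0$ and put $m=d+2w+7$. We consider binary words whose positions $0,\dots,m-1$ lie clockwise on a circle. An arc is read clockwise, and we use the same symbol for an arc and the word on it.

A \emph{split} of such a word is a partition of the circle into two nonempty arcs $(I,J)$ such that
\begin{itemize}
\item every prefix of $I$ has excess $\ge0$, and every nonempty suffix of $I$ has excess $>0$;
\item every prefix of $J$ has excess $\le0$, and every nonempty suffix of $J$ has excess $<0$.
\end{itemize}
We call $I$ the \emph{first arc} and $J$ the \emph{second arc}. The split is \emph{dominant} if every factor of $J$ has excess less than $e(I)$ and every factor of $I$ has excess greater than $e(J)$.

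\begin{lemma}
\label{lem:unique}
A word has at most one dominant split.
\end{lemma}

\begin{proof}
Let $(I,J)$ and $(I',J')$ be dominant splits with $e(I')\ge e(I)$, and hence $e(J')\le e(J)$. Dominance of $(I,J)$ gives $I'\not\subseteq J$ and $J'\not\subseteq I$.

A maximal arc in $I'\cap J$ begins where one of $I',J$ begins and ends where one of them ends. By the sign conditions, it cannot be a prefix of one and a suffix of the other. So it equals $I'$ or $J$, and the former is excluded. Hence $I'\cap J$ is empty or equals $J$. In the same way, $I\cap J'$ is empty or equals $I$. Now
\[
0\le e(I')-e(I)=e(I'\cap J)-e(I\cap J'),
\]
and $e(J)<0<e(I)$. Both intersections are therefore empty, so $I=I'$.
\end{proof}

A \emph{state of level $\ell\ge1$} is a word with a split $(I,J)$ such that
\begin{equation}
\text{every factor of $I$ has excess $>-\ell$, and every factor of $J$ has excess $<\ell$,}
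\label{eq:level}
\end{equation}
and which is of one of the following two kinds.
\begin{itemize}
\item A \emph{lower} state has weight $w+1$ and $e(I)=\ell$, hence $e(J)=-(\ell+d+5)$.
\item An \emph{upper} state has weight $w+2$ and $e(I)=\ell+1$, hence $e(J)=-(\ell+d+4)$.
\end{itemize}
The split of a state is dominant, so a state is determined by its word.

\subsection{Two reversible moves}

In a lower state, let $Q$ be the longest prefix of $J$ with excess zero. The next letter is $0$, so $J=Q0J'$. In an upper state, write likewise $I=P1I'$, where $P$ is the longest prefix of $I$ with excess zero. Define
\[
F:(I,\,Q0J')\mapsto(IQ1,\,J'),\qquad G:(P1I',\,J)\mapsto(I',\,JP0)
\]
on lower and upper states, respectively. Each move flips one letter and \emph{transfers} the positions of $Q0$ or $P1$ to the other arc. We call $Q$ or $P$ the \emph{carried word}.

\begin{lemma}
\label{lem:moves}
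\begin{enumerate}
\item[(a)] $F$ is a bijection from lower to upper states, $G$ is a bijection from upper to lower states, and both preserve the level.
\item[(b)] At level $\ell$, the piece transferred by $F$ lies in every prefix of $J$ with excess at most $-\ell$. The piece transferred by $G$ lies in every prefix of $I$ with excess at least $\ell$.
\item[(c)] There are at least $\binom{d+2w}{w}$ upper states.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider $F$. By the maximality of $Q$, every prefix of $J'$ has excess $\le0$. The other conditions on $J'$ are inherited from $J$, and $e(J')=e(J)+1<0$.

The suffixes of $Q$ have excess in $[0,\ell)$ by~\eqref{eq:level}. Hence its prefixes have excess in $(-\ell,0]$, and its factors have excess greater than $-\ell$. Since $e(I)\ge\ell$, all prefixes of $IQ1$ have nonnegative excess. All its nonempty suffixes have positive excess. A factor meeting both $I$ and $Q1$ is a suffix of $I$ followed by a prefix of $Q1$, so it too has excess greater than $-\ell$. As $e(IQ1)=\ell+1$, the result is an upper state of level $\ell$.

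Since nonempty suffixes of $I$ have positive excess, $Q1$ is the longest suffix of $IQ1$ with excess $1$. So $F$ is injective. The same argument with $0$ and $1$ exchanged applies to $G$, using $e(J)\le-\ell$ and $e(I')=\ell>0$. Two finite sets that inject into each other have the same size, so both maps are bijections.

(b) If a prefix $R$ of $J$ has $e(R)\le-\ell$, then by~\eqref{eq:level} every prefix containing $R$ has negative excess. Hence $Q$ is shorter than $R$. The case of $G$ is symmetric.

(c) Close a word $x$ of length $m-2$ and weight $w$ into a circle. Choose a possibly empty arc $A$ of maximum excess $\lambda\ge0$, and let $B$ be the remaining arc. By maximality, the prefixes and suffixes of $A$ have excess in $[0,\lambda]$, those of $B$ have excess $\le0$, and the factors of $B$ have excess $\le\lambda$. Insert a $1$ after $A$ and a $0$ after $B$, and number the positions from the first letter of $x$. Then $(A1,B0)$ is a lower state of level $\lambda+1$. Deleting the last letter of each arc recovers $x$. So there are at least $\binom{m-2}{w}$ lower states, and (a) completes the proof.
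\end{proof}

\subsection{Joining the cycles}

Call position $0$ the \emph{gate}. Two states are \emph{twins} if they have the same arcs and their words differ only at the gate. The twin with a $0$ at the gate is lower, the other is upper, and their levels differ by one. A \emph{switch} replaces a state by its twin.

\begin{lemma}
\label{lem:walk}
The number $M$ of upper states is at least $m$. There is a periodic walk through the states, made of $F$-moves, $G$-moves and switches, such that
\begin{enumerate}
\item[(a)] in one period, every upper state is the result of exactly one $F$-move;
\item[(b)] any two switches are separated by a transfer of the gate.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be the permutation of the states that acts as $F$ on lower states and as $G$ on upper states. The level is constant on each of its cycles. Call a letter \emph{foreign} if it is a $0$ in the first arc or a $1$ in the second. The states without foreign letters form one cycle, the \emph{root}, along which a block of ones travels around the circle. It contains $m$ upper states.

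We first show that on every other cycle the gate is foreign at some time. Both ends of the first arc keep advancing, so every position is transferred repeatedly. A flipped letter is not foreign before or after the move. A carried letter changes from foreign to non-foreign or conversely, and the first letter of a nonempty carried word is not foreign before the move. So if position $i$ is foreign, then at its next transfer it is a carried letter other than the first. Position $i-1$ is then carried too, and is foreign just before or just after that move. Going around the circle, we find that every position is foreign at some time.

Define the \emph{age} of a state as follows. If the gate is in $I$, the age is the least excess of a suffix of $I$ containing the gate, with the gate counted as $0$. If the gate is in $J$, it is the least value of $-e(K)$ over suffixes $K$ of $J$ containing the gate, with the gate counted as $1$. Twins have the same age.

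We claim that every cycle other than the root has a state of age $1$ whose twin exists and has higher level. Let $\ell$ be the level of the cycle, and take a move that makes the gate foreign.
\begin{itemize}
\item Suppose the move is $F$, producing the first arc $IQ1$ with the gate a $0$ in $Q$. By Lemma~\ref{lem:moves}(b), the next $G$-move transfers only positions of $I$. It gives a lower state whose first arc ends in $Q1$, so its age is $1$. Raising the gate preserves the split conditions and~\eqref{eq:level}, and gives an upper state of level $\ell+1$.
\item Suppose the move is $G$, producing the second arc $JP0$ with the gate a $1$ in $P$. The next $F$-move transfers only positions of $J$. It gives an upper state whose second arc ends in $P0$, so its age is $1$. Setting the gate to $0$ gives a lower state of level $\ell+1$.
\end{itemize}

Choose one such pair of twins for each cycle other than the root. Since each pair leads to a higher level, the chosen pairs form a spanning tree on the cycles. They are disjoint, because a state has at most one twin. Let $\rho$ exchange the two states of each chosen pair. Composing a permutation with a transposition of elements of two different cycles merges those cycles. Hence $\pi\circ\rho$ is a single cycle. The walk follows it: on reaching a state by a move, it switches if that state belongs to a chosen pair, and then applies $\pi$. This proves (a).

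For (b), suppose that the gate stays in the first arc between two successive switches. Both occur at age $1$. While the gate stays there, an $F$-move increases the age by one, and a $G$-move does not decrease it. So there is no $F$-move between the switches. Since moves alternate when there is no switch, the switches are separated by exactly one $G$-move. The first switch therefore ends in an upper state, with a $1$ at the gate. The $G$-move then gives a lower state with a $1$ at the gate. Such a state has no twin, a contradiction.

If the gate stays in the second arc, then $G$ increases the age and $F$ does not decrease it. The switches are separated by one $F$-move, which gives an upper state with a $0$ at the gate. This state has no twin either.
\end{proof}

\subsection{Example}

Let $d=1$ and $w=2$, so that $m=12$. With the first arc underlined, four moves at level $2$ are
\begin{align*}
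\underline{11}0100000000&\xrightarrow{F}\underline{11011}0000000\xrightarrow{G}0\underline{1011}0000000\\
&\xrightarrow{F}0\underline{10111}000000\xrightarrow{G}0100\underline{11}000000 .
\end{align*}
The block of two ones passes through the isolated one and displaces it by two positions.

\section{Improved design for group testing with the maximum number of consecutive positives}

\begin{theorem}
\label{thm:upper}
For all $n\ge2$ and $1\le d\le n$, a measurement matrix with $\tau(n,d)+30$ tests identifies up to $d$ consecutive positives among $n$ items. It can be computed deterministically in time polynomial in $n$.
\end{theorem}

\subsection{Encoding procedure}

Let $(w,s)$ be the optimal pair and take the walk of Lemma~\ref{lem:walk}. Let $\sigma_1,\sigma_2,\dots$ be the results of its successive $F$-moves. Then $\sigma_i=\sigma_j$ exactly when $i\equiv j\pmod M$. By Lemma~\ref{lem:moves}(c), $n\le2^sM$. There are three groups of tests.

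\begin{enumerate}
\item There is a test for each of the $m-1$ positions other than the gate. It contains item $j$ if $\sigma_j$ has a $1$ at that position.
\item The \emph{label} of item $j$ consists of two bits: the arc of $\sigma_j$ that contains the gate, and the letter of $\sigma_j$ at the gate. Cut the items into maximal runs with equal labels, and number these runs consecutively. Each residue modulo $7$ gets three tests. One contains all items in runs with that residue. The other two contain those of these items whose first, respectively second, label bit is $1$.
\item Form super items of $M$ consecutive items, the last possibly shorter, and use the $s+3$ tests of Lemma~\ref{lem:gray}.
\end{enumerate}
The total is $(d+2w+6)+21+(s+3)=\tau+30$.

\subsection{Unions of consecutive columns}

\begin{lemma}
\label{lem:union}
Let $u=b-a\in\{0,\dots,d-1\}$, and let $\sigma_a$ have arcs $(I,J)$.
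\begin{enumerate}
\item[(a)] The $u$ $F$-moves between $\sigma_a$ and $\sigma_b$ transfer successive pieces $Q_10,\dots,Q_u0$ of the arc $J$, starting at its beginning and leaving a nonempty arc $R$. During this part of the walk, the gate is transferred at most twice and there are at most three switches.
\item[(b)] Read $I$ in $\sigma_a$, and each $Q_i$ at the time of its transfer. Read $R$ in $\sigma_a$, except that the gate is set to $0$ if it lies in $R$. Then
\[
(I^*,J^*)=(IQ_11\cdots Q_u1,\ R)
\]
is a dominant split of a word $z$. Off the gate, $z$ is the union of the words of $\sigma_a,\dots,\sigma_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be the level of $\sigma_a$.

(a) Suppose the first $i\le u$ $F$-moves have transferred successive pieces of $J$, leaving the arc $R_i$. Consider any moment after these moves and before the next $F$-move. Since $G$ only appends positions to the second arc, $R_i$ is a prefix of the current second arc.

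Transfers of the gate alternate between $F$ and $G$. So far $F$ has transferred it at most once if it started in $J$, and never if it started in $I$. Thus it has been transferred at most twice. By Lemma~\ref{lem:walk}(b) there have been at most three switches, and the current level is at most $\ell+3$.

A letter of $J$ other than the gate does not change before it is transferred. Hence $Q_10\cdots Q_i0R_i$, with $R_i$ read at the current moment, differs from the original word $J$ at most at the gate. Therefore
\begin{equation}
e(R_i)\le-(\ell+d+4)+2+i\le-(\ell+3).
\label{eq:rest}
\end{equation}
In particular $R_i$ is nonempty. By Lemma~\ref{lem:moves}(b), the next $F$-move transfers a prefix of $R_i$. Induction proves (a).

(b) Off the gate, a letter is raised only by an $F$-move, and the result of that move is one of $\sigma_{a+1},\dots,\sigma_b$. This proves the assertion about the union.

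Each $Q_i$ has excess zero and prefixes of excess $\le0$. It differs from a factor of $J$ in at most one letter, so by~\eqref{eq:level} its suffixes have excess in $[0,\ell+1]$. Hence its prefixes, and all its factors, have excess at least $-(\ell+1)$. Recall that $e(I)=\ell+1$. Appending the words $Q_i1$ one at a time, as in Lemma~\ref{lem:moves}(a), shows that in $IQ_11\cdots Q_i1$ all prefixes have excess $\ge0$, all nonempty suffixes have excess $>0$, and all factors have excess $\ge-(\ell+1)$.

The word $J^*$ is letterwise at most the word on $R$ in $\sigma_b$, which is a prefix of the second arc there. So the prefixes of $J^*$ have excess $\le0$, and $e(J^*)\le-(\ell+3)$ by~\eqref{eq:rest}. It is also letterwise at most the word on $R$ in $\sigma_a$, which is a suffix of $J$. So its nonempty suffixes have negative excess, and its factors have excess less than $\ell<e(I^*)$. The split is therefore dominant.
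\end{proof}

\subsection{Correctness and complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every nonempty interval makes a test of the second group positive. Suppose that $[a,b]$ and $[a',b']$ give the same outcome, with $u=b-a\le u'=b'-a'\le d-1$. We use primes for the objects that Lemma~\ref{lem:union} attaches to the second interval.

The label changes only through a switch or a transfer of the gate. By Lemma~\ref{lem:union}(a), an interval therefore meets at most six runs. Their residues form a proper cyclic interval modulo $7$, so the second group of tests reveals their labels in order. In particular, $a$ and $a'$ have the same label.

These labels also determine the letter of $z$ at the gate. If some label places the gate in the first arc, then the gate lies in $I^*$, and its letter in $z$ is given by the earliest such label. Otherwise the gate lies in $R$ and its letter is $0$. The first group of tests gives all other letters. Hence $z=z'$, and by Lemma~\ref{lem:unique} the two arcs $I^*$ coincide.

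The piece $Q_i1$ is the longest suffix of $IQ_11\cdots Q_i1$ with excess $1$. Removing such a suffix $u$ times shows that the pieces of the first interval are the last $u$ pieces of the second, and that
\[
I=I'Q'_11\cdots Q'_{u'-u}1 .
\]
Off the gate, the word of $\sigma_a$ is thus obtained from that of $\sigma_{a'}$ by raising the $u'-u$ displayed positions. The two words have the same weight and the same letter at the gate. So every displayed position must be the gate. If $u'>u$, the gate would lie in $I$ but not in $I'$, contradicting the equality of the labels. Hence $u=u'$ and $\sigma_a=\sigma_{a'}$, that is, $a\equiv a'\pmod M$.

Since $M>d$, an interval meets at most two super items. The third group of tests shows that $a$ and $a'$ lie in the same super item. Therefore $a=a'$ and $b=b'$.

Finally, \eqref{eq:optimal} implies that $m=O(d+\log n)$ and that there are at most $n\,m^{O(1)}$ words of length $m$ and weight $w+1$ or $w+2$. The states, their cycles and the walk can thus be listed in time polynomial in $n$.
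\end{proof}

This design can be decoded in time $O(t)$ if its at most $nd$ nonempty outcomes are stored in a binary trie. The next design needs no stored table.

\section{Strongly explicit algorithm for the maximum number of consecutive positives}

\begin{theorem}
\label{thm:explicit}
For all $n\ge2$ and $1\le d\le n$, a deterministic and strongly explicit measurement matrix with $\tau(n,d)+O(\log(d+1))$ tests identifies up to $d$ consecutive positives in time $O(d+\log n)$.
\end{theorem}

\subsection{Recovering a word from a checksum}

Words in this section are linear, with positions $1,\dots,m$. Let $\Sigma(x)$ be the sum of the positions of the ones of $x$. A position is \emph{free} if every nonempty factor starting there has negative excess. The free positions are the unmatched zeros of~\cite{greene}, and one backward scan finds them.

Suppose $e(x)=-k<0$, and let $H(x)\ge0$ be the largest excess of a prefix. For each $c$ with $-k<c\le H(x)$, the position following the longest prefix of excess $c$ is free, and there are no other free positions. Their number is thus $H(x)+k$. The first $k$ of them are the \emph{slots} of $x$, and form the set $S(x)$. They are the displayed zeros in a factorization
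\begin{equation}
x=A\,0\,Q_1\,0\cdots Q_{k-1}\,0\,B,
\label{eq:slots}
\end{equation}
where the suffixes of $A$ have excess $\ge0$, each $Q_i$ has excess zero, and the prefixes of the $Q_i$ and of $B$ have excess $\le0$. Conversely, in any such factorization the displayed zeros are the first $k$ free positions.

Let $y^\dagger$ be the reversed complement of a word $y$. Define $x^\sharp=(x\cup S(x))^\dagger$. Then
\[
x^\sharp=B^\dagger\,0\,Q_{k-1}^\dagger\,0\cdots Q_1^\dagger\,0\,A^\dagger
\]
has excess $-k$ and is again of the form~\eqref{eq:slots}. So its slots are the mirror images of those of $x$, and $(x^\sharp)^\sharp=x$.

\begin{lemma}
\label{lem:repair}
Let $y$ be obtained from $x$ by raising $j\ge1$ successive slots. Then $x$ can be computed from $y$, $j$ and $\Sigma(x)$ in time $O(m)$.
\end{lemma}

\begin{proof}
Let $g(p)$ be the excess of the first $p$ letters of $y$. Let $\nu(p)$ be the least $q>p$ with $g(q)=g(p)+1$, if there is one. The \emph{ladder} of $p$ is the sequence $p,\nu(p),\nu(\nu(p)),\dots$, continued as long as it is defined. Its size is $1+\max_{q\ge p}g(q)-g(p)$. By~\eqref{eq:slots}, the raised slots form the ladder of the first of them. This ladder has size $j$ and sum $\Sigma(y)-\Sigma(x)$.

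Two ladders of equal size, starting at $p<p'$, have different sums. This is clear if $p'$ lies beyond the end of the first ladder. Otherwise $\max_{q\ge p}g(q)=\max_{q\ge p'}g(q)$, and so $g(p)=g(p')$. The two ladders then list the first visits to the same values of $g$, counted from $p$ and from $p'$. Each term of the first is at most the corresponding term of the second, and their first terms differ.

A backward scan that stores the nearest position for each value of $g$ computes $\nu$, and with it the size and sum of every ladder. This locates the raised slots.
\end{proof}

\subsection{Encoding procedure}

Take the optimal pair $(w,s)$, and replace $w$ by $1$ if it is $0$. Put $r=d+3$, $m=r+2w$ and $M=\binom mw$. Then $n\le2^sM$. By~\eqref{eq:optimal}, $m\le d^2+5$ and $\log M=O(\log n)$. Let $x_\beta$ be the word of weight $w$ with index $\beta\bmod M$ in the revolving door order. It has $r$ slots.

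Cut the items into blocks of $r$ items, numbered $\beta=0,1,\dots$, and assign the slots of $x_\beta$ in increasing order to the items of block $\beta$. We describe the columns for all blocks and keep the first $n$.

Let $v_\beta=x_\beta\cup x_{\beta+1}$. This word has weight $w+1$, and hence $r-2=d+1$ slots. Every free position of $v_\beta$ is free in $x_\beta$. Since $H(x_\beta)\le H(v_\beta)$, the word $x_\beta$ has at most two other free positions. The same holds for $x_{\beta+1}$, so
\[
S(v_\beta)\subseteq S(x_\beta)\cap S(x_{\beta+1}).
\]
Exactly four items of blocks $\beta$ and $\beta+1$ have their slots outside $S(v_\beta)$. Call them \emph{$\beta$-exceptional}.

The \emph{tag} of block $\beta$ is a string of $O(\log m)$ bits. It records $\Sigma(x_\beta)$, $\Sigma(v_\beta^\sharp)$, the element of $v_\beta\setminus x_\beta$, the slots of the four $\beta$-exceptional items, and the letters of $v_\beta$ at these slots. The tests are as follows.
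\begin{enumerate}
\item There are $m$ main tests. The item of block $\beta$ with slot $p$ belongs to the tests in $x_\beta\cup\{p\}$.
\item There is one test for each residue of the block number modulo $4$.
\item There are two banks of tests, each with one test per tag bit. The items of block $\beta$ belong to those tests of bank $\beta\bmod2$ at which their tag has a $1$.
\item There are eight tests indexed by $[4]\times\{0,1\}$. The $i$th $\beta$-exceptional item belongs to test $(i,\beta\bmod2)$.
\item There are the $s+3$ tests of Lemma~\ref{lem:gray}, for super items of $M$ blocks each.
\end{enumerate}
The total is $m+s+O(\log m)=\tau+O(\log(d+1))$. A column depends only on the item's index and on three successive words of the revolving door order, so the matrix is strongly explicit.

\subsection{Decoding procedure and the decoding complexity}

If all tests are negative, there are no positives. Otherwise let $\beta$ be the block of the first positive. The second group gives $\beta\bmod4$ and tells whether block $\beta+1$ also contains a positive. Bank $\beta\bmod2$ shows the tag of block $\beta$, and the last group gives $\lfloor\beta/M\rfloor$. Let $y$ be the outcome of the main tests.

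Suppose that all positives lie in block $\beta$. Then $y$ is $x_\beta$ with $|y|-w$ successive slots raised. Lemma~\ref{lem:repair} recovers $x_\beta$, whose index is $\beta\bmod M$. The raised slots name the positives.

Now suppose that the positives lie in both blocks. The fourth group tells which $\beta$-exceptional items are positive, because the pairs of blocks $\{\gamma,\gamma+1\}$ with $\gamma\equiv\beta\pmod2$ are disjoint. Use the tag to reset $y$ at their slots to the letters of $v_\beta$, and call the result $y'$. Then $y'$ is $v_\beta$ with a final segment of its slots raised by block $\beta$ and an initial segment raised by block $\beta+1$. The segments may be empty, and together they contain at most $d$ of the $d+1$ slots. So the unraised slots form a nonempty set $K$ of successive slots.

It follows that $(y')^\dagger$ is $v_\beta^\sharp$ with $|K|$ successive slots raised. The number $|K|$ is known because $v_\beta^\sharp$ has weight $w+1$. Lemma~\ref{lem:repair} recovers $v_\beta^\sharp$, and hence $v_\beta$ and $K$. The tag then gives $x_\beta$, and so $\beta$, as well as the slots of both blocks. A non-exceptional item of block $\beta$ is positive exactly when its slot follows $K$. One of block $\beta+1$ is positive exactly when its slot precedes $K$.

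The decoder makes a constant number of scans and computes one revolving door index. Its time is $O(m+s)=O(d+\log n)$. This proves Theorem~\ref{thm:explicit}.

\section{Algorithm for group testing with the exact number of consecutive positives}

Put $k=\ceil{d/2}$ and $V(T)=\sum_{i\ge k}\binom Ti$. Let $\tau_=(n,d)$ be the least $T$ with $V(T)\ge n$. Since $V(k)=1$ and $V(T+1)\ge2V(T)$, we have $k<\tau_=\le k+\ceil{\log n}$.

\begin{theorem}
\label{thm:exact}
Let $n\ge3d$. Every non-adaptive design that identifies exactly $d$ consecutive positives among $n$ items has at least $\tau_=(n,d)-3$ tests. A deterministic and strongly explicit design with $\tau_=(n,d)+O(\log(d+1))$ tests identifies them in time $O(d+\log n)$.
\end{theorem}

\subsection{Lower bound}

Write $Y_a=U(a,a+d-1)$, and fix $a\le n-2d+1$. For $a\le j\le a+d$,
\[
Y_j=U(j,a+d-1)\cup U(a+d,j+d-1),
\]
where a union over no items is empty. As $j$ increases, the first set shrinks from $Y_a$ to $\emptyset$ and the second grows from $\emptyset$ to $Y_{a+d}$. Each of the $d$ steps changes at least one of them, so $|Y_a|+|Y_{a+d}|\ge d$.

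Thus one of $Y_a,Y_{a+d}$ has size at least $k$. Each outcome lies in at most two such pairs. A design with $t$ tests therefore has $V(t)\ge(n-2d+1)/2\ge n/6$, and hence $V(t+3)\ge n$.

\subsection{Encoding procedure}

Let $T=\tau_=(n,d)$, $w=\min\{k,T-k\}\ge1$ and $s=T-k-w+\ceil{\log(2k+1)}$. Then $n\le2^s\binom{k+w}{w}$. For $T\le2k$ this follows from $V(T)\le(k+1)\binom Tk$. For $T>2k$ it follows from $V(T)\le2^T$ and $4^k\le(2k+1)\binom{2k}k$.

Put $q=k+5$, $m=q+2+w$ and $M=\binom mw$. Then $n\le2^sM$ and $M\le m^8V(T-1)<m^8n$. For $\beta\in\mathbb Z$, let $X_\beta$ be the $(q+2)$-subset of $[m]$ with index $\beta\bmod M$ in the revolving door order.

We first design the outcomes. Let $p_1<\dots<p_q$ be the $q$ smallest elements of $X_{\beta-1}\cap X_\beta\cap X_{\beta+1}$, and call them \emph{active} in block $\beta$. This block consists of the $2q-1$ words
\[
X_\beta\setminus\{p_1\},\quad X_\beta\setminus\{p_1,p_2\},\quad X_\beta\setminus\{p_2\},\quad X_\beta\setminus\{p_2,p_3\},\quad\dots,\quad X_\beta\setminus\{p_q\}.
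\]
Append the same tag to each word of the block. It records $\lfloor\beta/M\rfloor\bmod2^s$, the sum and the sum of squares of the elements of $X_\beta$, and the two inactive elements of $X_\beta$. The words now have length $m+s+O(\log m)=T+O(\log(d+1))$. List the blocks in order to obtain a sequence $(y_a)_{a\in\mathbb Z}$, with $y_1$ the first word of block $0$.

In every coordinate of this sequence, each maximal run of ones has length at least $d$. This is clear for a run that contains a whole block. Any other run lies in a coordinate $p\in[m]$. An element that enters or leaves the sets $X_\beta$ is inactive in the adjacent block containing it, and so is present throughout that block. The run must therefore lie between the omission of $p$ as the $i$th active element of some block $\beta$ and its omission as the $i'$th active element of block $\beta+1$. The ranks of $p$ in $X_\beta$ and $X_{\beta+1}$ differ by at most one, and only two elements of each set are inactive, so $i'\ge i-3$. The $i$th active element is omitted only from words $2i-2$, $2i-1$ and $2i$ of its block. Hence the run has length at least
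\[
(2q-1-2i)+(2i'-3)\ge2q-10\ge d .
\]

Define column $j$ to be $y_{j-d+1}\cap\dots\cap y_j$. A coordinate belongs to $U(a,a+d-1)$ exactly when it equals $1$ in some $d$ successive words that include $y_a$. By the bound on the runs, $U(a,a+d-1)=y_a$. Each column is computed from $d$ words, so the matrix is strongly explicit.

\subsection{Decoding procedure and the decoding complexity}

The first $m$ outcomes form a set $X_\beta$ with one or two elements missing, and their weight tells which. The tag gives the sum and the sum of squares of the missing elements. These determine the elements, which can be found by $O(m)$ trials. We thus recover $X_\beta$ and its index $\beta\bmod M$. Since $0\le\beta<n\le2^sM$, the tag then determines $\beta$. It also gives the active elements, so the missing ones locate the word within its block. This gives the first positive $a$ in time $O(m+s)=O(d+\log n)$, and completes the proof of Theorem~\ref{thm:exact}.

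\section{Conclusion}

The least number of noiseless non-adaptive tests for up to $d$ consecutive positives is $\tau(n,d)+O(1)$, uniformly in $n$ and $d$. Strongly explicit designs with linear decoding time come within $O(\log(d+1))$ tests of the optimum, both in this setting and, for $n\ge3d$, when the number of positives is exactly $d$. It remains open whether this last overhead can be made constant, and how far the constants $6$ and $30$ can be reduced.

\begin{thebibliography}{99}

\bibitem{dorfman} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.

\bibitem{duhwang} D.-Z.~Du and F.~K.~Hwang, \emph{Combinatorial Group Testing and Its Applications}, 2nd ed. World Scientific, 2000.

\bibitem{balding} D.~J.~Balding and D.~C.~Torney, ``The design of pooling experiments for screening a clone map,'' \emph{Fungal Genet. Biol.}, vol.~21, pp.~302--307, 1997.

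\bibitem{colbourn} C.~J.~Colbourn, ``Group testing for consecutive positives,'' \emph{Ann. Comb.}, vol.~3, pp.~37--41, 1999.

\bibitem{juan} J.~S.-T.~Juan and G.~J.~Chang, ``Adaptive group testing for consecutive positives,'' \emph{Discrete Math.}, vol.~308, pp.~1124--1129, 2008.

\bibitem{muller} M.~M\"uller and M.~Jimbo, ``Consecutive positive detectable matrices and group testing for consecutive positives,'' \emph{Discrete Math.}, vol.~279, pp.~369--381, 2004.

\bibitem{he} G.~He, V.~A.~Kovaleva, C.~Barton, P.~G.~Thomas, M.~V.~Pogorelyy, H.~V.~Meyer, and Q.~Huang, ``Unbiased and error-detecting combinatorial pooling experiments with balanced constant-weight Gray codes for consecutive positives detection,'' arXiv:2502.08214, 2025.

\bibitem{bui} T.~V.~Bui, M.~Cheraghchi, A.~T.~H.~Nguyen, and T.~D.~Nguyen, ``Improved algorithms for non-adaptive group testing with consecutive positives,'' arXiv:2101.11294, 2021.

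\bibitem{lin} Y.-L.~Lin, C.~Ward, and S.~Skiena, ``Synthetic sequence design for signal location search,'' \emph{Algorithmica}, vol.~67, pp.~368--383, 2013.

\bibitem{blocks} T.~V.~Bui, Y.~M.~Chee, J.~Scarlett, and V.~K.~Vu, ``Group testing with blocks of positives,'' in \emph{Proc. IEEE ISIT}, 2022, pp.~1082--1087.

\bibitem{li} Y.-H.~Li, R.~Gabrys, J.~Sima, I.~Shomorony, and O.~Milenkovic, ``Finding a burst of positives via nonadaptive semiquantitative group testing,'' arXiv:2304.01365, 2023.

\bibitem{goddyn} L.~Goddyn and P.~Gvozdjak, ``Binary Gray codes with long bit runs,'' \emph{Electron. J. Combin.}, vol.~10, R27, 2003.

\bibitem{greene} C.~Greene and D.~J.~Kleitman, ``Strong versions of Sperner's theorem,'' \emph{J. Combin. Theory Ser. A}, vol.~20, pp.~80--88, 1976.

\bibitem{takahashi} D.~Takahashi and J.~Satsuma, ``A soliton cellular automaton,'' \emph{J. Phys. Soc. Japan}, vol.~59, pp.~3514--3519, 1990.

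\bibitem{neveu} J.~Neveu and J.~Pitman, ``Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion,'' in \emph{S\'eminaire de Probabilit\'es XXIII}. Springer, 1989, pp.~239--247.

\bibitem{fredricksen} H.~Fredricksen, ``A survey of full length nonlinear shift register cycle algorithms,'' \emph{SIAM Rev.}, vol.~24, pp.~195--221, 1982.

\bibitem{merino} A.~Merino, T.~M\"utze, and Namrata, ``Kneser graphs are Hamiltonian,'' in \emph{Proc. ACM STOC}, 2023; arXiv:2212.03918.

\bibitem{vt} R.~R.~Varshamov and G.~M.~Tenengolts, ``Codes which correct single asymmetric errors,'' \emph{Avtomatika i Telemekhanika}, vol.~26, pp.~288--292, 1965.

\bibitem{kreher} D.~L.~Kreher and D.~R.~Stinson, \emph{Combinatorial Algorithms: Generation, Enumeration, and Search}. CRC Press, 1999, Sec.~2.3.

\end{thebibliography}

\end{document}
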